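# Sample Compression Below the Boosting Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Floyd and Warmuth showed that samples from a maximum class of VC dimension $d$ can be compressed to $d$ examples. For an arbitrary class of VC dimension $d$ and a sample of size $m$, the best known bounds in terms of $d$ and $m$ are $O(d\log m)$, obtained by boosting, and the recent $O(d^2)$. We give a scheme that saves

$$O\big(d\,(\log m)^{2/3}(\log\log m)^{4/3}\big)$$

examples and bits, for every class of VC dimension $d$ on any domain. At $m=2^d$, where both earlier bounds are quadratic, the new bound is $O(d^{5/3}\log^{4/3}d)$. If the hypothesis may err on a fraction $\gamma$ of the sample, then $m$ can be replaced by $1/\gamma$, and the size no longer depends on the sample. We do not settle whether size $O(d)$ always suffices.

**Keywords:** Sample compression, Vapnik-Chervonenkis dimension, boosting, entropy

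## 1. Introduction

This paper studies how many examples from a sample must be kept in order to recover the labels of all the others, when nothing is known about the concept class except its Vapnik-Chervonenkis (VC) dimension.

For some classes the answer is easy. A sample labeled by a half-line is determined by its most extreme positive example. Littlestone and Warmuth (1986) introduced sample compression schemes to describe this phenomenon. Floyd and Warmuth (1995) proved that every maximum class of VC dimension $d$ has a scheme of size $d$, and asked whether size $O(d)$ is possible for every class. Their theorem has been strengthened to unlabeled schemes by Chalopin, Chepoi, Moran, and Warmuth (2022). It has also been extended to extremal classes by Moran and Warmuth (2016), and to complexes of oriented matroids by Chepoi, Knauer, and Philibert (2024).

Two kinds of bounds hold without any structural assumption. The first comes from boosting: Freund (1995) and Helmbold and Warmuth (1995) compress $m$ examples to $O(d\log m)$ examples and some additional bits. Stopping early replaces $\log m$ by $\log(m/d)$ for $m\ge 2d$. The second kind is independent of $m$. Moran and Yehudayoff (2016) obtained size $2^{O(d)}$, and Cai et al. (2026) obtained $O(d^2\log^2d)$. As Hanneke and Shaeiri (2026) report, this was then reduced to $O(d^2)$ by Y. Huang, by W. Huang and Lu, and by Li. To our knowledge, the best general bound has therefore been $O(d\min\{d,\log(m/d)\})$.

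We show that

$$O\big(d\,B^{2/3}(\ln B)^{4/3}\big),\qquad B=\max\{3,\lceil\ln(m/d)\rceil\},$$

examples and bits suffice. This is of smaller order than both earlier bounds whenever $m/d\to\infty$ and $\log m=o(d^{3/2}/\log^2d)$. For larger samples we do not improve on $O(d^2)$.

No argument that uses only a weak learner can give such a bound. Alon, Hanneke, Holzman, and Moran (2021) constructed a class of *partial* concepts that has VC dimension one, and so has a weak learner, but requires compression size $(\log m)^{1-o(1)}$. Our proof uses Sauer's bound, which fails for partial concepts.

Section 2 reviews the facts that we need. Section 3 reduces compression to finding a small set of points whose pool of concepts supports an accurate vote. Sections 4 and 5 contain the new argument, and Section 6 derives the main result, Theorem 4. Section 7 discusses related work and the sources of the ideas. Two auxiliary lemmas are proved in the appendix.

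**Definition.** A *concept* on a domain $X$ is a function from $X$ to $\{0,1\}$, and a *concept class* $C$ is a set of concepts. For $W\subseteq X$, we write $h(W)$ for the labeling that $h$ gives to $W$, and $C|W$ for the set of these labelings over $h\in C$. A *sample* is a finite set $Y\subseteq X$ labeled by some $c\in C$. The difference of two sets is written $A-A'$. Entropy $H$ and mutual information $I$ use natural logarithms. All entropies below are those of random variables with finitely many values.

## 2. The VC dimension and two auxiliary lemmas

**Definition.** A finite set $W$ is *shattered* by $C$ if $C|W$ contains all $2^{|W|}$ labelings. The *VC dimension* of $C$ is the largest size of a shattered set. Throughout the paper $C$ has finite VC dimension $d\ge1$.

**THEOREM 1** *(Vapnik and Chervonenkis, 1971; Sauer, 1972) For every finite $W\subseteq X$, the class $C|W$ contains at most $\sum_{i=0}^d\binom{|W|}{i}$ labelings.*

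For $a\ge1$ we have $a^{-d}\sum_{i\le d}\binom wi\le(1+1/a)^w$. Hence

$$\ln\big|(C|W)\big|\le d\ln a+|W|/a. \tag{1}$$

We also use the minimax theorem, the inequalities of Hoeffding and Pinsker, and the following two lemmas.

**LEMMA 1** *Let $Y$ be finite and nonempty, and let $f_q:Y\to\mathbb R$ depend continuously on a probability distribution $q$ on $Y$. Then for some $q$,*
$$\max_x f_q(x)=\sum_xq(x)f_q(x).$$

**Definition.** A *rate vector* on a finite set $\Omega$ is a function $p:\Omega\to[0,1]$. Its *total* is $\sum_xp(x)$. We write $F\sim p$ if the random set $F$ contains each $x$ independently with probability $p(x)$. The *doubled* vector is $p^+(x)=\min\{1,2p(x)\}$.

Suppose that an observer has partial information about a set drawn at the doubled rate. Lemma 2 produces a set at the original rate that is independent of the observer and uses few new elements.

**LEMMA 2** *Let $Z\sim p^+$, and let $U$ be a finite-valued random variable jointly distributed with $Z$. From $(Z,U)$ and fresh randomness one can draw a set $F\sim p$ that is independent of $U$ and satisfies*
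$$\mathbb E\,|F-Z|\le I(Z;U).$$

**Proof:** Both lemmas are proved in the appendix. ■

## 3. Sample compression schemes based on pools

**Definition.** We use the extended schemes of Littlestone and Warmuth (1986), as in Section 5 of Floyd and Warmuth (1995). The *compression function* maps a sample to an unordered subset of its labeled examples and a string of bits. The *reconstruction function* maps these to a hypothesis on $X$, which need not belong to $C$. The hypothesis must agree with the whole sample. In a *$\gamma$-consistent* scheme it may disagree with at most a fraction $\gamma$ of the sample.

**Definition.** Fix a linear order on $X$ and a well-ordering of $C$. For $h\in C$ and finite $W\subseteq X$, let $h^W$ be the first concept that agrees with $h$ on $W$. Following Cai et al. (2026), the *pool* of $W$ is
$$P(W)=\{h^W:h\in C\}.$$

The pool contains one concept for each labeling in $C|W$. A concept that is the first with its labeling of $W$ is also the first with its labeling of any larger set. Thus

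$$W\subseteq W'\quad\Longrightarrow\quad P(W)\subseteq P(W'). \tag{2}$$

**Definition.** Let $Y$ be labeled by $c$. A set $W\subseteq Y$ *supports* $Y'\subseteq Y$ if there is a distribution on $P(W)$ such that, for each $x\in Y'$, a concept drawn from it disagrees with $c$ at $x$ with probability at most $1/4$.

**Example: one positive point.** Let $C$ consist of the singletons of the positive integers, in their natural order. Let $Y\supseteq\{1,2,3,4\}$ have only negative labels. The pool of $W=\{1,2,3\}$ consists of the first four singletons. None is consistent with the sample, but the uniform distribution on them shows that $W$ supports $Y$. □

Given $W$ and a list of labeled examples, give each $g\in P(W)$ the weight $2^{-j}$, where $j$ is the number of its errors on the list, counted with repetitions. The *vote* predicts 1 at $x$ if the concepts that predict 1 carry more than half the weight, and predicts 0 otherwise.

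**The Pool Compression Scheme.**

- **The compression function:** Choose $W,Y'\subseteq Y$ such that $W$ supports $Y'$. Start with an empty list. While the vote errs on an example of $Y'$, append that example to the list. Save the examples in $W$, in the list, and in $Y-Y'$. For each saved example, in the order of $X$, write one bit for membership in $W$ and then its multiplicity in the list in unary.
- **The reconstruction function:** On a saved point, predict the saved label. Elsewhere, recover $W$ and the multiplicities from the bits, and predict with the vote.

**LEMMA 3** *The Pool Compression Scheme is consistent with the sample. It saves at most $8|W|+|Y-Y'|$ examples and $23|W|+2|Y-Y'|$ bits.*

**Proof:** The initial total weight is at most $2^{|W|}$. Each appended example multiplies it by at most $3/4$. After $\ell$ examples have been appended, some concept in the pool has made at most $\ell/4$ errors, because $W$ supports $Y'$. Therefore
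$$2^{-\ell/4}\le2^{|W|}(3/4)^\ell,$$
which gives $\ell\le7|W|$. When the process stops, the vote is correct on $Y'$, and all other examples are saved. The number of bits is $\ell$ plus twice the number of saved examples. ■

## 4. Saturated pairs

It remains to find a small set that supports almost all of a sample. Fix a sample $Y$ of size $m\ge1$ labeled by $c$, and an integer $B\ge3$. We use the following parameters, whose constants are not optimized:

$$\rho=80000\,B^{2/3}(\ln B)^{1/3},\qquad v=\lceil(B/\ln B)^{2/3}\rceil,\qquad L=\lceil\ln\rho\rceil,$$
$$\Lambda=d\ln(2\rho),\qquad\lambda=100\Lambda,\qquad t=200\lambda,\qquad\beta=100B,$$
$$r=6400\lambda/\rho,\qquad s=100rB/v,\qquad K=2\rho\Lambda+100v(L+1)t.$$

Since $1\le\ln B\le B$, we have

$$v\le\beta,\qquad v\rho\ge800\beta. \tag{3}$$

Also $vL=O(\rho)$ and $B^2/(v\rho)=O(\rho)$. Hence

$$K+32Bs=O(\rho\Lambda)=O\big(dB^{2/3}(\ln B)^{4/3}\big). \tag{4}$$

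**Definition.** A distribution $q$ on $Y$ is *smooth* if $q(x)\le e^B/m$ for every $x$.

**Definition.** Let $M\subseteq Y$, let $\mu$ be a distribution on the finite set $P(Y)$, and let $h$ have distribution $\mu$. Put
$$\varepsilon_\mu(x)=\Pr[h(x)\ne c(x)],\qquad S(\mu)=\frac1\beta\ln\Big(\frac1m\sum_{x\in Y}e^{\beta\varepsilon_\mu(x)}\Big).$$
Thus $S(\mu)\ge0$ is a soft maximum of the error. The pair $(M,\mu)$ is *saturated* if it maximizes
$$\Psi(M,\mu)=H(h(M))-\lambda S(\mu)-|M|/\rho.$$

A saturated pair exists by compactness. We fix one for the rest of the proof.

**LEMMA 4** *We have $|M|\le2\rho\Lambda$. For every smooth $q$, we have $\sum_xq(x)\varepsilon_\mu(x)\le1/50$.*

**Proof:** The empty set together with the point mass at $c^Y$ has value zero, so $\Psi(M,\mu)\ge0$. By (1), $H(h(M))\le\Lambda+|M|/(2\rho)$. Therefore
$$\lambda S(\mu)+|M|/(2\rho)\le\Lambda.$$
This bounds $|M|$ and gives $S(\mu)\le1/100$. For smooth $q$, Jensen's inequality gives
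$$\exp\Big(\beta\sum_xq(x)\varepsilon_\mu(x)\Big)\le\sum_xq(x)e^{\beta\varepsilon_\mu(x)}\le e^{B+\beta S(\mu)}.$$
The second claim follows because $B/\beta=1/100$. ■

**Definition.** A *move* is a random pair $(h,h')$ of concepts in $P(Y)$ such that $h$ has distribution $\mu$ and $h'(M)=h(M)$. Its *drift* at $x$ is $D(x)=\Pr[h'(x)\ne h(x)]$. Let $\pi$ be the distribution on $Y$ proportional to $e^{\beta\varepsilon_\mu(x)}$.

Lemma 5 shows that a move with small drift creates little entropy on any small set of points.

**LEMMA 5** *For every move, every $R\subseteq Y$, and every $\theta\in[0,1]$,*

$$\theta\,H(h'(R)\mid h)\le\frac\lambda\beta\ln\sum_x\pi(x)e^{\beta\theta D(x)}+\frac{|R|}\rho. \tag{5}$$

*In particular,*

$$H(h'(R)\mid h)\le\lambda\max_xD(x)+|R|/\rho. \tag{6}$$

**Proof:** Toss an independent coin, and let $g=h'$ with probability $\theta$ and $g=h$ otherwise. Let $\mu'$ be the distribution of $g$. Since $g(M)=h(M)$, conditioning further on $h$ and the coin gives
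$$H(g(M\cup R))=H(h(M))+H(g(R)\mid h(M))\ge H(h(M))+\theta H(h'(R)\mid h).$$
We also have $\varepsilon_{\mu'}\le\varepsilon_\mu+\theta D$, so
$$S(\mu')-S(\mu)\le\frac1\beta\ln\sum_x\pi(x)e^{\beta\theta D(x)}.$$
Now (5) follows from $\Psi(M\cup R,\mu')\le\Psi(M,\mu)$. Taking $\theta=1$ gives (6). ■

### 4.1. Small drift from few points

**Definition.** For $T\subseteq Y$, let
$$D_T(x)=\Pr_{h\sim\mu}\big[h^{M\cup T}(x)\ne h(x)\big].$$
By (2), $h^{M\cup T}$ belongs to $P(Y)$, so $D_T$ is the drift of a move.

The usual sampling bounds need at least on the order of $d\rho$ points to bring the drift down to $1/\rho$. At a saturated pair, $O(d\ln^2\rho)$ points suffice if they are drawn in stages.

**LEMMA 6** *There is a random set $Q\subseteq Y$ with $\mathbb E|Q|\le(L-1)t$, and for each value of $Q$ a rate vector $p_Q$ on $Y$ of total at most $t$, with the following property. If $F\sim p_Q$ conditionally on $Q$, then for every $x\in Y$,*

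$$\mathbb E[D_{Q\cup F}(x)\mid Q]\le1/50, \tag{7}$$

$$\mathbb E[D_{Q\cup F}(x)]\le4/\rho. \tag{8}$$

**Proof:** Let $\delta_j=100^{-j}+3/\rho$. By induction on $j$ we construct, for every $A\subseteq Y$, a random set $T_j(A)$ such that $A\subseteq T_j(A)\subseteq Y$ and
$$\mathbb E\,D_{T_j(A)}(x)\le\delta_j\quad\text{for all }x\in Y.$$
For the base case take $T_0(A)=A$.

*Induction step.* Fix $A$. For a distribution $q$ on $Y$, put $p(x)=\min\{1,tq(x)\}$. Draw $F\sim p$ and then $T=T_j(A\cup F)$. The function $f_q(x)=\mathbb E\,D_T(x)$ is continuous in $q$. Choose $q$ by Lemma 1, and let $T_{j+1}(A)$ be the resulting set $T$.

If $p(x)=1$, then $x\in T$ and $f_q(x)=0$. Therefore

$$\sum_xp(x)f_q(x)=t\sum_xq(x)f_q(x)=t\max_xf_q(x). \tag{9}$$

To bound this sum, draw $h\sim\mu$ and $F'\sim p$, independently of each other and of $(F,T)$. Put
$$h'=h^{M\cup T},\qquad R=F\cup F',\qquad\omega=(F\cup F',F\cap F').$$
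Conditionally on any value of $(F,F')$, the pair $(h,h')$ is a move whose drift is at most $\delta_j$ everywhere. The same is then true conditionally on $\omega$. Applying (6) for each value of $\omega$ and averaging gives

$$H(h'(R)\mid h,\omega)\le\lambda\delta_j+2t/\rho. \tag{10}$$

Let $N=\{x\in R:h'(x)\ne h(x)\}$. This set is disjoint from $F$, because $F\subseteq T$. Given $(h,\omega)$, each point of the symmetric difference of $F$ and $F'$ lies in $F$ independently with probability $1/2$. Each possible value $N_0$ of $N$ is a subset of this symmetric difference, so it has conditional probability at most $2^{-|N_0|}$. Hence
$$H(h'(R)\mid h,\omega)\ge H(N\mid h,\omega)\ge(\ln2)\,\mathbb E|N|.$$

A point lies in $N$ exactly when it lies in $F'$ and $h,h'$ disagree on it. Since $F'$ is independent of $(h,h')$, we have $\mathbb E|N|=\sum_xp(x)f_q(x)$. Together with (9) and (10), this yields
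$$\max_xf_q(x)\le\frac{\delta_j}{200\ln2}+\frac{2}{\rho\ln2}\le\frac{\delta_j}{100}+\frac{2.9}{\rho}\le\delta_{j+1}.$$
The induction is complete.

The set $T_L(\emptyset)$ is built in $L$ stages, each adding at most $t$ points in expectation. Let $Q$ be the set built in the first $L-1$ stages, and let $p_Q$ be the rate vector that defines $T_1(Q)$. Then (7) and (8) follow from $\delta_1\le1/50$ and $\delta_L\le4/\rho$. ■

## 5. Some small set is not blocked

**Definition.** For $W\subseteq Y$, the *enlarged pool* is
$$P_s(W)=\bigcup_{G\subseteq Y,\ |G|\le s}P(W\cup G).$$
A smooth distribution $q$ *blocks* $W$ if every $g\in P_s(W)$ satisfies $\Pr_{x\sim q}[g(x)\ne c(x)]\ge1/8$.

Theorem 2 is the central step. The idea is to draw a few test points from a blocking distribution and select a random subset of them. Lemma 2 then provides a move that is independent of the selected points but usually stays in the enlarged pool. This move rarely changes the label of a selected point, and changes the other test labels noticeably more often. It therefore creates more entropy than saturation allows.

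**THEOREM 2** *Some set $W\subseteq Y$ with $|W|\le K$ is not blocked by any smooth distribution.*

**Proof:** Suppose that every $W\subseteq Y$ with $|W|\le K$ is blocked by a smooth distribution $q_W$. For larger $W$, let $q_W$ be uniform on $Y$, which is also smooth. Put $n=\lfloor r\rfloor+1$, and perform the following experiment.

1. Draw independent copies $Q_1,\dots,Q_v$ of the set in Lemma 6. Given these, draw $Z_i\sim p_{Q_i}^+$ independently. Write $\mathbf Q$ and $\mathbf Z$ for the two tuples, and put $W=M\cup\bigcup_i(Q_i\cup Z_i)$.
2. Given $(\mathbf Q,\mathbf Z)$, draw $x_1,\dots,x_n$ independently from $q_W$. Write $\mathbf x$ for this tuple and $R$ for its set of points.
3. Independently, choose a uniformly random set $J\subseteq\{1,\dots,n\}$. Let $U=(x_j)_{j\in J}$.
4. For each fixed value of $(\mathbf Q,J)$, apply Lemma 2 to $(\mathbf Z,U)$ on the ground set $\{1,\dots,v\}\times Y$, with rate $p_{Q_i}(x)$ at $(i,x)$. This produces a tuple of sets $\mathbf F=(F_1,\dots,F_v)$. Put $T_i=Q_i\cup F_i$.
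5. Independently, draw $h\sim\mu$ and a uniform index $a\in\{1,\dots,v\}$. Put $h'=h^{M\cup T_a}$.

Step 4 has three consequences.

**(a)** Given $(\mathbf Q,J,U)$, the sets $F_i$ are independent, with $F_i\sim p_{Q_i}$. In particular, without conditioning, $T_1,\dots,T_v$ are independent copies of the set $Q\cup F$ in Lemma 6.

**(b)** If $j\notin J$, then given $(\mathbf Q,\mathbf Z,J,U,\mathbf F,a,h)$, the point $x_j$ still has distribution $q_W$. This is because step 4 does not look at $x_j$.

**(c)** For every value of $J$, we have $\mathbb E\big[\,|F_a-Z_a|\;\big|\;J\big]\le|J|B/v$. Indeed, a smooth distribution has entropy at least $\ln m-B$. So for fixed $(\mathbf Q,J)$,
$$I(\mathbf Z;U)=H(U)-H(U\mid\mathbf Z)\le|J|\ln m-|J|(\ln m-B)=|J|B.$$
Lemma 2 bounds the expectation of $\sum_i|F_i-Z_i|$ by this quantity, and $a$ is uniform.

*The entropy is large.* Let $b_j$ indicate that $j\in J$, and let $y_j$ indicate that $h'(x_j)\ne h(x_j)$. If $j\in J$, then $x_j$ is determined by $U$. By (a) and (7),
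$$\Pr[y_j=1\mid b_j=1]\le0.02.$$

Now condition on $b_j=0$, so that $|J|\le n-1\le r$. By (c) and Markov's inequality, $|F_a-Z_a|>s$ has probability at most $0.01$. The expected value of $\sum_i(|Q_i|+|Z_i|)$ is at most $v(L+1)t$. By Lemma 4 and Markov's inequality, $|W|>K$ also has probability at most $0.01$.

When neither event occurs, $q_W$ blocks $W$. Moreover $h'\in P_s(W)$, by (2) and the inclusion
$$M\cup T_a\subseteq W\cup(F_a-Z_a).$$
It follows from (b) that $h'(x_j)\ne c(x_j)$ has probability at least $0.98/8$. By Lemma 4, $h(x_j)\ne c(x_j)$ has probability at most $0.02$. Therefore
$$\Pr[y_j=1\mid b_j=0]\ge0.98/8-0.02\ge0.1.$$

The bit $b_j$ is uniform, so each of these two conditional probabilities differs from $\Pr[y_j=1]$ by at least $0.04$. Pinsker's inequality gives
$$I(b_j;y_j)\ge2(0.04)^2\ge1/400.$$
The bits $\mathbf b=(b_1,\dots,b_n)$ are independent of each other and of $(h,\mathbf x)$. With $\mathbf y=(y_1,\dots,y_n)$, we obtain

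$$
\begin{aligned}
H(h'(R)\mid h,\mathbf x)&\ge I(\mathbf b;\mathbf y\mid h,\mathbf x)\\
&=n\ln2-H(\mathbf b\mid\mathbf y,h,\mathbf x)\\
&\ge\sum_j\big(\ln2-H(b_j\mid y_j)\big)\ \ge\ \frac n{400}.
\end{aligned}\tag{11}
$$

*The drift is small.* Conditionally on $\mathbf x$, the pair $(h,h')$ is a move with drift
$$D^{\mathbf x}(x)=\mathbb E\Big[\frac1v\sum_{i=1}^vD_{T_i}(x)\;\Big|\;\mathbf x\Big].$$
Fix $x\in Y$. We apply Jensen's inequality, the independence in (a), the bound $e^z\le1+2z$ on $[0,1]$, and (8):

$$\mathbb E\,e^{vD^{\mathbf x}(x)}\le\mathbb E\prod_{i=1}^ve^{D_{T_i}(x)}\le(1+8/\rho)^v\le e^{8v/\rho}. \tag{12}$$

*The contradiction.* Put $\theta=v/\beta$, which is at most 1 by (3). Apply (5) for each value of $\mathbf x$, and average. The distribution $\pi$ is fixed, so (11), (12), and the concavity of the logarithm give
$$\frac v\beta\cdot\frac n{400}\le\frac\lambda\beta\cdot\frac{8v}\rho+\frac n\rho.$$
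Multiplying by $\beta/v$ and using (3), we get
$$\frac n{400}\le\frac{8\lambda}\rho+\frac n{800}.$$
Thus $n\le6400\lambda/\rho=r$, contrary to the choice of $n$. ■

## 6. Sample compression schemes for arbitrary classes

We now turn a set that is not blocked into one that supports almost all of the sample. The concepts in the vote share the points of the first set, and each needs at most $s$ further points.

**THEOREM 3** *For every sample $Y$ of size $m$ and every integer $B\ge3$, some subset of $Y$ of size $O(dB^{2/3}(\ln B)^{4/3})$ supports a set $Y'\subseteq Y$ with $|Y-Y'|\le2e^{-B}m$.*

**Proof:** Take $W$ from Theorem 2. For every smooth $q$, some concept in the finite set $P_s(W)$ has error less than $1/8$ under $q$. The smooth distributions form a compact convex set. By the minimax theorem, there is a distribution $\nu$ on $P_s(W)$ whose expected error is less than $1/8$ under every smooth $q$.

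Let $Y_0$ be the set of points at which a concept drawn from $\nu$ errs with probability at least $1/8$. Then $|Y_0|<e^{-B}m$, since otherwise the uniform distribution on $Y_0$ would be smooth.

Draw $g_1,\dots,g_{32B}$ independently from $\nu$. For $x\notin Y_0$, Hoeffding's inequality shows that more than a quarter of these concepts err at $x$ with probability at most $e^{-B}$. Fix an outcome in which this happens at no more than $e^{-B}m$ points outside $Y_0$. Let $Y'$ consist of the remaining points of $Y-Y_0$.

Each $g_i$ belongs to $P(W\cup G_i)$ for some $G_i\subseteq Y$ with $|G_i|\le s$. By (2), all the $g_i$ belong to the pool of $W^*=W\cup\bigcup_iG_i$. Choosing $i$ uniformly shows that $W^*$ supports $Y'$. Finally $|W^*|\le K+32Bs$, and (4) applies. ■

**THEOREM 4** *Let $C$ be any concept class of VC dimension $d\ge1$, on any domain.*

1. *The class $C$ has a sample compression scheme that, on every sample of size $m\ge1$, saves*
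$$O\big(d\,B^{2/3}(\ln B)^{4/3}\big)$$
*examples and bits, where $B=\max\{3,\lceil\ln(m/d)\rceil\}$.*
2. *For every $0<\gamma<1$, the class $C$ has a $\gamma$-consistent scheme that satisfies the same bound on samples of all sizes, with $B=\max\{3,\lceil\ln(2/\gamma)\rceil\}$.*

*The implied constants are absolute.*

**Proof:** Use the Pool Compression Scheme with the sets given by Theorem 3. In part 1 we have $|Y-Y'|\le2d$, and Lemma 3 gives the bound.

In part 2 we have $|Y-Y'|\le\gamma m$. Save only the examples in the supporting set and in the list. The hypothesis is still correct on $Y'$, and the terms $|Y-Y'|$ disappear from Lemma 3. ■

The reconstruction function does not need to know $m$, $d$, or $\gamma$. Also, the proof applies Theorem 1 only to subsets of the sample. Thus $d$ may be replaced by the larger of 1 and the VC dimension of $C|Y$.

## 7. Conclusions and related work

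We have shown that every class of VC dimension $d$ can be compressed to size $d(\log m)^{2/3+o(1)}$, uniformly in $d$. The factor $\log m$ that comes from boosting is therefore not needed, even when the dependence on $d$ is required to be linear.

### 7.1. Sources of the ideas

The closest earlier work is that of Cai et al. (2026). From them we take the pool of first consistent concepts, the use of multiplicative weights on that pool, and the idea of comparing the entropy of an accurate distribution over concepts with Sauer's bound. Their argument gains a constant amount of entropy in each round. The new ingredients here are the geometric reduction of the drift in Lemma 6 and the experiment in Theorem 2, which creates a constant amount of entropy for each test point in a single move.

Lemma 3 is the Weighted Majority analysis of Littlestone and Warmuth (1994). The combination of minimax and sampling in Theorem 3 follows Freund (1995) and Moran and Yehudayoff (2016). Smooth distributions play a similar role in Impagliazzo (1995), and exponential potentials are standard in boosting. The second sample in Lemma 6 is the symmetrization device of Vapnik and Chervonenkis (1971). Lemma 1 is the fixed point argument of Nash (1951). Lemma 2 adapts the sequential coupling of Marton (1986).

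Two recent preprints study compression on finite domains (arXiv:2612.25653) and at finite Littlestone dimension (arXiv:2612.25536). Theorem 4 makes neither assumption.

### 7.2. Open questions

Floyd and Warmuth's question about size $O(d)$ remains open, as does the existence of exact schemes of size $o(d^2)$ for samples of unrestricted size. We do not know whether the exponent $2/3$ can be lowered. It arises from balancing three costs, which up to logarithmic factors are $d\rho$ for the saturated set, $dv$ for the shared random sets, and $dB^2/(\rho v)$ for the additional points of the voters. Our proof also gives no efficient way to find the compression set.

## Appendix

### Proof of Lemma 1

**Proof:** Put
$$\bar f_q=\sum_xq(x)f_q(x),\qquad g_q(x)=\max\{0,f_q(x)-\bar f_q\},\qquad\sigma_q=\sum_xg_q(x).$$
The continuous map $q\mapsto(q+g_q)/(1+\sigma_q)$ sends the simplex to itself. By Brouwer's theorem it has a fixed point $q$, at which $g_q=\sigma_qq$.

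If $\sigma_q>0$, then $f_q(x)>\bar f_q$ at every point in the support of $q$. This is impossible, since $\bar f_q$ is the average of $f_q$ under $q$. Hence $\sigma_q=0$, and $f_q(x)\le\bar f_q$ for all $x$. ■

### Proof of Lemma 2

**Proof:** Let $\operatorname{kl}(a\|b)$ be the relative entropy between Bernoulli distributions with means $a$ and $b$. For $0\le a\le b$ and $0<b<1$,
$$\operatorname{kl}(a\|b)\ge\frac{(b-a)^2}{2b}.$$
Indeed, as a function of $a$, the left side and its derivative vanish at $b$, and its second derivative is $1/(a(1-a))\ge1/b$. Consequently, if $0<z<1/2$ and $0\le a\le z$, then

$$\operatorname{kl}(a\|2z)\ge\frac{(2z-a)^2}{4z}\ge z-a. \tag{13}$$

Number the ground set $1,\dots,k$, and fix a value of $U$ of positive probability. Let $\xi_1,\dots,\xi_k$ be independent and uniform on $[0,1)$. We generate $Z$ and $F$ one element at a time. Let $a_j$ be the conditional probability that $j\in Z$, given $U$ and $Z\cap\{1,\dots,j-1\}$. Put $j$ in $Z$ if $\xi_j<a_j$, and put $j$ in $F$ if $\xi_j<p(j)$.

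Then $Z$ has its correct conditional distribution. Also $F\sim p$ for every value of $U$, so $F$ is independent of $U$.

Given $U$ and the earlier choices, the probability that $j\in F-Z$ is $\max\{0,p(j)-a_j\}$. This is at most $\operatorname{kl}(a_j\|p^+(j))$:

- If $0<p(j)<1/2$, the bound follows from (13) and the nonnegativity of relative entropy.
- If $p(j)=0$, the probability is zero.
- If $p(j)\ge1/2$, then $p^+(j)=1$ and so $a_j=1$, and the probability is again zero.

By the chain rule for relative entropy,
$$\mathbb E|F-Z|\le\sum_j\mathbb E\operatorname{kl}(a_j\|p^+(j))=I(Z;U).$$
To obtain $F$ from a given pair $(Z,U)$, draw it from its conditional distribution in this coupling. ■

## References

Alon, N., Hanneke, S., Holzman, R., & Moran, S. (2021). A theory of PAC learnability of partial concept classes. *Proceedings of the 62nd Symposium on Foundations of Computer Science.*

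Cai, Y., Gupta, V., Jiang, Y., Liaw, C., Mehta, A., Moran, S., Velegkas, G., Wang, D., & Warmuth, M. K. (2026). Near-quadratic sample compression for all VC classes. arXiv:2611.25011.

Chalopin, J., Chepoi, V., Moran, S., & Warmuth, M. K. (2022). Unlabeled sample compression schemes and corner peelings for ample and maximum classes. *Journal of Computer and System Sciences*, 127, 1–28.

Chepoi, V., Knauer, K., & Philibert, M. (2024). Labeled sample compression schemes for complexes of oriented matroids. *Journal of Computer and System Sciences.* arXiv:2110.15168.

Floyd, S., & Warmuth, M. (1995). Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21, 269–304.

Freund, Y. (1995). Boosting a weak learning algorithm by majority. *Information and Computation*, 121, 256–285.

Hanneke, S., & Shaeiri, A. (2026). Proper sample compression requires exponential size. arXiv:2612.44200.

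Helmbold, D. P., & Warmuth, M. K. (1995). On weak learning. *Journal of Computer and System Sciences*, 50, 551–573.

Impagliazzo, R. (1995). Hard-core distributions for somewhat hard problems. *Proceedings of the 36th Symposium on Foundations of Computer Science.*

*Length-sensitive sample compression for finite VC classes* (2026). arXiv:2612.25653.

Littlestone, N., & Warmuth, M. K. (1986). *Relating data compression and learnability.* Unpublished manuscript.

Littlestone, N., & Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation*, 108, 212–261.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32, 445–446.

Moran, S., & Warmuth, M. K. (2016). Labeled compression schemes for extremal classes. *Algorithmic Learning Theory*, 34–49.

Moran, S., & Yehudayoff, A. (2016). Sample compression schemes for VC classes. *Journal of the ACM*, 63(3).

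Nash, J. (1951). Non-cooperative games. *Annals of Mathematics*, 54, 286–295.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory (A)*, 13, 145–147.

*Stable sample compression and recursive teaching at finite Littlestone dimension* (2026). arXiv:2612.25536.

Vapnik, V. N., & Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16, 264–280.
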